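# An algorithm for assignment and other combinatorial problems over semialgebraic totally ordered commutative monoids

Claude

*Autonomous unpublished manuscript*

Let $S$ be a fixed totally ordered commutative monoid which is semialgebraic or, more generally, definable in an o-minimal structure on the reals. Minimising a sum in $S$ over any family of subsets of a finite set is reduced to polynomially many ordinary minimum weight problems over the same family. The reduction takes polynomial time when finitely many definable operations have unit cost. In particular the assignment problem over $S$ is polynomial in this model, with no divisibility or cancellation axiom.

## 1. Introduction

The algebraic approach of Burkard, Hahn and Zimmermann [4] treats sum, bottleneck, lexicographic and other objectives together by taking costs in an ordered semigroup. Burkard and Zimmermann [5] and Frieze [12] solved the resulting assignment problem in $O(n^3)$ operations, and Zimmermann [18] develops the method for other problems. The algorithm of [12] rests on two axioms:

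- *divisibility*: if $a<b$, then $a+c=b$ for some $c$ not below the identity;
- *weak cancellation*: if $a+c=b+c$, then $a=b$ or $a+c=c$.

These axioms exclude even simple objectives, such as a sum with ties broken by a bottleneck. They also leave open whether some associative, commutative and monotone formula for combining costs gives a problem essentially harder than the ordinary sum.

This paper shows that no semialgebraic formula does. For each fixed definable totally ordered commutative monoid there is a constant $K$ with the following property. From $m$ costs one can compute $O(m^K)$ integer weight vectors such that, **whatever the feasible family**, one of these vectors has only optimal solutions as its minimisers (Theorem 2). The computation uses polynomially many definable operations and bit operations. Assignment, matching, matroid intersection and, by an integer version of the result, network flow problems are therefore polynomial over all these monoids. Section 5 shows that totality, associativity, commutativity and monotonicity are each needed, and that definability cannot simply be omitted.

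The proof replaces the two axioms by two facts which hold automatically. In any finite list of costs, the sum of a bounded number of the terms is divisible by each term of the list. Once enough such terms have been set aside, sums of the rest are governed by an ordered group.

We give no explicit bound on $K$, and the algorithm of [12] remains the better one where it applies. That algorithm also covers some monoids which are not definable. Among other approaches to general objectives, Berstein et al. [3] treat arbitrary functions of a few sums with small integer weights, while Cohen-Addad et al. [7] use only comparisons but assume an underlying real sum. We use the weight reduction of Frank and Tardos [11], the Steinitz lemma [13] and Ramakrishnan's description of definable orders [16].

## 2. The problem

Fix an o-minimal expansion $\mathcal M$ of $(\mathbb R,+,<,1)$. This means that every subset of $\mathbb R$ definable in $\mathcal M$, with parameters, is a finite union of points and intervals [8]. The reader may take "definable" to mean "semialgebraic". Let $(S,+,\le)$ satisfy

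(1a) $\le$ is a total order on $S$;

(1b) $+$ is associative and commutative;

(1c) there is an identity $e$;

(1d) $a\le b$ implies $a+c\le b+c$;

(1e) $S$, $+$ and $\le$ are definable in $\mathcal M$.

We write $a\mid b$ if $a+c=b$ for some $c\in S$. The norm $\|\cdot\|$ is always the sum of the absolute values of the coordinates.

**Definition.** Given $c_1,\dots,c_m\in S$, an integer $U\ge1$ and a non-empty set $X\subseteq\{x\in\mathbb N^m:\|x\|\le U\}$, the *algebraic problem* is to minimise
$$c(x)=x_1c_1+\dots+x_mc_m$$
over $X$. A *sum problem* is the same problem with ordinary integer weights.

The assignment problem is the case in which $X$ consists of the permutation matrices. Examples of (1) are

(2a) the sum, bottleneck, $p$-norm (rational $p\ge1$) and lexicographic vector sum objectives;

(2b) $\mathbb R\times(\mathbb R\cup\{-\infty\})$, ordered lexicographically, with addition in the first coordinate and maximum in the second;

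(2c) every associative, commutative, monotone semialgebraic operation on $[0,1]$ with an identity, continuous or not;

(2d) every finite totally ordered commutative monoid. Some of these are not ordered quotients of any submonoid of a totally ordered abelian group [10].

A *step* is a bit operation or an evaluation of one of finitely many definable functions and predicates, which depend only on $S$. These take the place of the addition, comparison and subtraction in [12]. In the semialgebraic case each needs a bounded number of arithmetic operations, sign tests and extractions of roots of polynomials of bounded degree.

We next describe a decomposition of $S$. For $y\in S$ let $B_i=\{a:a\mid iy\}$. Given integers $R\ge1$ and $k\ge0$, put
$$o=(R+k)y,\qquad L_i=\{a+(R-i+k)y:a\in B_{2i}\}\quad(1\le i\le R).$$
Then $L_1\subseteq\dots\subseteq L_R$, and $o+a\in L_1$ whenever $a\mid y$. We say that $y$ has *type* $(R,k,r,s,q)$, where $1\le r\le s$ and $R=100(q+1)^2s$, if the following hold.

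(3a) For $x\in L_i$ and $x'\in L_j$ with $i+j\le R$, exactly one $x''\in L_R$ satisfies $x+x'=x''+o$. It lies in $L_{i+j}$ and is denoted by $x\oplus x'$. Where defined, $\oplus$ is associative and strictly increasing in each argument. If $2i\le R$, each $x\in L_i$ has an inverse $\ominus x\in L_i$, with $x\oplus(\ominus x)=o$.

(3b) There are sets $A,F\subseteq L_r$, closed under $\ominus$, with $L_1\subseteq A$, $|F|=q$ and $A\oplus A\subseteq A\oplus F$.

(3c) There is a set $A'$ with $L_r\subseteq A'\subseteq L_s$ such that every element of $A'\oplus L_r$ equals $b\oplus b$ for some $b\in A'$.

Thus $\oplus$ behaves like the addition of an ordered abelian group with zero $o$, provided the indices add up to at most $R$.

**Proposition.** *$S$ is a union of finitely many definable sets, on each of which all elements have a common type.*

This is proved in the Appendix. Given $y$, we can therefore find a type in a bounded number of steps. The same is then true of evaluating $\oplus$ and $\ominus$, and of finding the half of an element in $L_s$, which is unique when it exists.

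We shall need three lemmas. The proof of the first combines the sampling argument of Clarkson [6] with the duality and net argument of Alon and Kleitman [1].

**Lemma 1.** *There is a constant $\kappa$ such that for any $a_1,\dots,a_n\in S$ there is a set $I$ of at most $\kappa$ indices with $a_j\mid\sum_{i\in I}a_i$ for every $j$.*

**Proof.** Write $a(I)=\sum_{i\in I}a_i$. Definable families in $\mathcal M$ have finite Vapnik–Chervonenkis dimension [8, Chapter 5]. Let $d\ge1$ bound this dimension both for the sets $\{a:a\mid b\}$, $b\in S$, and for the sets $\{b:a\mid b\}$, $a\in S$.

Call $i\in I$ *essential* if $a_i\nmid a(I\setminus\{i\})$. If $i$ is essential and $Z\subseteq I$, then $a_i\mid a(Z)$ exactly when $i\in Z$. The essential terms are therefore shattered, so there are at most $d$ of them.

Draw $2d$ indices independently from any distribution $\mu$. By symmetry, with probability at least $1/2$ the term drawn last divides $a(I)$, where $I$ is the set of indices drawn earlier. Hence some $I$ with $|I|<2d$ has $\mu\{j:a_j\mid a(I)\}\ge1/2$.

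By the minimax theorem there is a distribution on such sets $I$ under which, for each $j$, the event $a_j\mid a(I)$ has probability at least $1/2$. By the $\varepsilon$-net theorem [14], $O(d)$ of the elements $a(I)$ suffice to meet all the sets $\{b:a_j\mid b\}$. Take the union of the corresponding sets $I$. ∎

The second lemma shows that averages of arbitrarily many elements can be formed without leaving the range of $\oplus$. Let $y$ have type $(R,k,r,s,q)$. Put $T=A\cup F$ and $t=(q+1)s$, and let $P$ be the least power of 2 with $P\ge8q+10$. Then $4Pt\le R$, which leaves room for all the uses of (3a) below. Let $V$ be the group of finite formal sums $z=\sum_{x\in T}z_x\langle x\rangle$ with dyadic rational coefficients.

**Lemma 2.** *There is a map $\operatorname{val}:\{z\in V:\|z\|\le P\}\to L_{Pt}$ such that*

(4a) $\operatorname{val}\langle x\rangle=x$ *for* $x\in T$;

(4b) $\operatorname{val}(z+z')=\operatorname{val}z\oplus\operatorname{val}z'$ *if* $\|z\|+\|z'\|\le P$.

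*If $\|z\|\le1$ and $z$ has $m$ terms with denominator $2^N$, then $\operatorname{val}z$ can be computed in a number of steps polynomial in $m$ and $N$.*

**Proof.** By (3c) each $x\in T$ can be halved repeatedly within $A'$. Let $x^{(N)}$ be the result of $N$ halvings. Since doubling is injective, halving commutes with $\ominus$ and preserves equations $a\oplus a'=a''\oplus f$.

We first construct the multiples of $x^{(N)}$. Put $x_{0,0}=o$ and $x_{1,0}=x$. For $N\ge1$ and $0\le j\le2^N$, let $x_{j,N}\in A'$ be the half of
$$x_{j,N-1}\quad\text{if }j\le2^{N-1},\qquad\qquad x\oplus x_{j-2^{N-1},N-1}\quad\text{if }j\ge2^{N-1}.$$
These halves exist by (3c). By induction $x_{0,N}=o$ and $x_{2^N,N}=x$, so the two rules agree at $j=2^{N-1}$. Doubling both sides and using induction also gives
$$x_{j+1,N}=x_{j,N}\oplus x^{(N)}.\tag{5}$$

We claim that any sequence of $n\le2^N$ terms from $T^{(N)}=\{x^{(N)}:x\in T\}$ can be summed from left to right with all partial sums in $L_t$. Suppose this holds for shorter sequences. Then a sequence of length $n$ can be summed in any order. Exchanging adjacent terms does not change the total, so the total is independent of the order.

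If two terms lie outside $F^{(N)}$, move them to the front and use (3b) to replace them by one term of $A^{(N)}$ and one of $F^{(N)}$. Repeat until at most one term lies outside $F^{(N)}$. On collecting equal terms by (5), the total becomes a sum of at most $q+1$ elements of $A'$. It therefore lies in $L_t$, and the claim follows.

For $\|z\|\le1$ choose $N$ so that $2^Nz$ is integral. Define $\operatorname{val}z$ by summing $2^N|z_x|$ copies of $x^{(N)}$ or of $\ominus x^{(N)}$, according to the sign of $z_x$. Pairing equal terms shows that the choice of $N$ is immaterial. Concatenating sequences and cancelling opposite terms gives (4b) when $\|z\|+\|z'\|\le1$. The value is a sum of $m$ elements of the form $x_{j,N}$, each computed with $N$ halvings.

Finally, for $\|z\|\le P$ let $\operatorname{val}z$ be the $P$-fold $\oplus$-sum of $\operatorname{val}(z/P)$. This extends the previous definition and satisfies (4b). ∎

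The last lemma is the theorem of Frank and Tardos [11], stated for an ordered group. A version for real numbers using only additions and comparisons is due to Fischer, Polak and Schmidt (see [19, Section 3.2]). We repeat the argument because our groups need not be Archimedean.

**Lemma 3.** *Let $g_1,\dots,g_m$ lie in a totally ordered abelian group, and suppose that an oracle gives the sign of any integer combination of them. Given an integer $W\ge1$, one can find in time polynomial in $m$ and $\log W$ a vector $w\in\mathbb Z^m$ such that $w\cdot z$ and $\sum z_ig_i$ have the same sign for all $z\in\mathbb Z^m$ with $\|z\|\le W$.*

**Proof.** We work in the divisible hull of the group and may assume that $h=\max|g_i|>0$. Put $\varepsilon=1/(4W)$ and $Q=2^{m^2}\varepsilon^{-m}$. Bisection gives rationals $\alpha_i\in[-1,1]$ with $|g_i-\alpha_ih|\le\varepsilon h/Q$. Simultaneous approximation [15] gives, in polynomial time, integers $1\le d\le Q$ and $p_i$ with $|d\alpha_i-p_i|\le\varepsilon$.

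The elements $g_i'=dg_i-p_ih$ satisfy $|g_i'|\le h/(2W)$. In particular $g_i'=0$ if $g_i\in\{0,h,-h\}$, so $g'$ has smaller support than $g$. For $\|z\|\le W$,
$$d\sum z_ig_i=(p\cdot z)h+\sum z_ig_i',$$
and the last sum has absolute value at most $h/2$.

Repeat with $g'$ until all elements vanish. We obtain $p^1,\dots,p^n$, with $n\le m$ and entries at most $Q$ in absolute value. The required sign is that of the first non-zero $p^j\cdot z$, or zero if there is none. So $w=\sum_j(2WQ)^{n-j}p^j$ will do. Each round adds only $O(\log Q)$ bits to the coefficients passed to the oracle. ∎

## 3. The algorithm

The algorithm depends on the following structure theorem. Its point is that $\ell$ does not depend on the number of terms.

**Theorem 1.** *Let $S$ satisfy (1). There is an integer $\ell$ such that for each $y\in S$ there are a totally ordered abelian group $\Gamma_y$ and an order-preserving map $\gamma_y:\{a:a\mid y\}\to\Gamma_y$, with $\gamma_y(e)=0$, for which*
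$$\sum_i\gamma_y(a_i)\le\sum_j\gamma_y(b_j)\quad\text{implies}\quad \ell y+\sum_ia_i\le\ell y+\sum_jb_j\tag{6}$$
*for all finite sequences of divisors of $y$. Given $y$, divisors $a_1,\dots,a_m$ and integers $z_i$, the sign of $\sum z_i\gamma_y(a_i)$ can be found in a number of steps polynomial in the encoding length of $z$.*

**Proof.** Let $\ell$ be the largest value of $2(R+k)$ among the types in the Proposition. Fix $y$ and one of these types for it.

For $z\in V$ write $z\succeq0$ if $\operatorname{val}(z/2^N)\ge o$ for large $N$. By (4b), the result of comparing $\operatorname{val}(z/2^N)$ with $o$ is the same for all $N$ for which this value is defined. Again by (4b), we obtain a total preorder on $V$ compatible with addition, and
$$z\preceq z'\iff\operatorname{val}z\le\operatorname{val}z'\qquad(\|z\|,\|z'\|\le P/2).\tag{7}$$
Let $\approx$ be the associated equivalence, let $\Gamma_y=V/{\approx}$, and let $\gamma_y(a)$ be the class of $\langle o+a\rangle$. All assertions except (6) follow from (7) and Lemma 2.

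To prove (6), pad both sequences with $e$ to a common length $n$ which is a power of 2. By (7), an equation $a\oplus a'=a''\oplus f$ from (3b) gives $\langle a\rangle+\langle a'\rangle\approx\langle a''\rangle+\langle f\rangle$. Applying this $n-1$ times shows that each $x\in A$ satisfies
$$\langle x\rangle\approx\frac1n\bigl(\langle x'\rangle+\langle f_1\rangle+\dots+\langle f_{n-1}\rangle\bigr)$$
for some $x'\in A$ and $f_1,\dots,f_{n-1}\in F$. Hence
$$\langle o+a_i\rangle-\langle o+b_i\rangle\approx\lambda_i+\varepsilon_i,$$
where $\lambda_i$ is supported on $F$, $\|\lambda_i\|\le2$ and $\|\varepsilon_i\|\le2/n$. Let $\bar\lambda$ and $\bar\varepsilon$ be the means over $i$. The hypothesis of (6) says that $\bar\lambda+\bar\varepsilon\preceq0$.

The Steinitz lemma [13] states that vectors of norm at most 1 with sum zero in a $q$-dimensional normed space can be ordered so that all partial sums have norm at most $q$. Apply it to the vectors $(\lambda_i-\bar\lambda)/4$ and renumber the pairs $(a_i,b_i)$ accordingly. Then
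$$z^j=\sum_{i\le j}(\lambda_i-\bar\lambda+\varepsilon_i-\bar\varepsilon)$$
satisfies $\|z^j\|\le4q+4$, $z^0=z^n=0$ and
$$z^{j-1}+\langle o+a_j\rangle\preceq z^j+\langle o+b_j\rangle.$$
Both sides have norm at most $P/2$. Putting $\rho_j=\operatorname{val}z^j$, we deduce from (7) that
$$\rho_{j-1}\oplus(o+a_j)\le\rho_j\oplus(o+b_j).$$
Adding $o$ in $S$ gives $\rho_{j-1}+o+a_j\le\rho_j+o+b_j$. By (1d) the elements
$$o+\rho_j+b_1+\dots+b_j+a_{j+1}+\dots+a_n\qquad(j=0,\dots,n)$$
therefore form a non-decreasing sequence. Since $\rho_0=\rho_n=o$, we have $2o+\sum a_i\le2o+\sum b_i$. As $2o\mid\ell y$, (6) follows. ∎

Put $K=\ell\kappa^2+\kappa$. For $u\in\mathbb N^m$ and $J\subseteq\{1,\dots,m\}$ let
$$\Omega(u,J)=\{x\in\mathbb N^m:\ \|x\|\le U,\ x\ge u,\ x_i=u_i\text{ for }i\notin J\}.$$
The algorithm performs Steps 1–3 for each pair $u,v\in\mathbb N^m$ with $\|u\|+\|v\|\le K$, and then performs Step 4.

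*Step 1:* $y:=c(v)$ and $J:=\{i:c_i\mid y\}$. If $\ell y\nmid c(u)$, discard the pair.

*Step 2:* Apply Lemma 3 to the elements $\gamma_y(c_i)$, $i\in J$, with $W=2U$, obtaining integers $w_i$. Put $w_i:=0$ for $i\notin J$.

*Step 3:* Minimise $w\cdot x$ over $X\cap\Omega(u,J)$. If this set is non-empty, record a minimiser.

*Step 4:* Output a recorded vector with least $c(x)$.

## 4. Validity of the algorithm

We show that

(8a) every $x\in\mathbb N^m$ with $\|x\|\le U$ lies in $\Omega(u,J)$ for some pair which is not discarded;

(8b) for each such pair, $x,x'\in\Omega(u,J)$ and $w\cdot x\le w\cdot x'$ imply $c(x)\le c(x')$.

For (8a), regard $x$ as a list containing $x_i$ copies of $c_i$. Apply Lemma 1 to the list, remove the chosen terms, and repeat until $\ell\kappa+1$ blocks have been chosen. If the list runs out, the later blocks are empty. Let $u$ count the terms in the first $\ell\kappa$ blocks and let $v$ count those in the last. Then $\|u\|+\|v\|\le K$.

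Every term outside the first $\ell\kappa$ blocks divides $y=c(v)$, so $x\in\Omega(u,J)$. Moreover $\ell y$ is a sum of at most $\ell\kappa$ terms, each of which divides the sum of any one of the first $\ell\kappa$ blocks. Using a different block for each term gives $\ell y\mid c(u)$. Thus (8a) holds.

For (8b), note that $x-u$ and $x'-u$ are supported on $J$ and that $\|x-x'\|\le2U$. Step 2 and (6) give
$$\ell y+c(x-u)\le\ell y+c(x'-u).$$
Choose $b$ with $\ell y+b=c(u)$ and add it to both sides. Thus (8b) holds.

Applying (8a) to an optimal solution and then using (8b), we see that Step 3 records an optimal solution for at least one pair. There are $O(m^K)$ pairs. Steps 1 and 2 are polynomial by Theorem 1 and Lemma 3, and $c(x)$ can be evaluated by repeated doubling.

Suppose now that $X\subseteq\{0,1\}^m$ and $U=m$. We need only consider $u\in\{0,1\}^m$, and the restriction to $\Omega(u,J)$ just fixes some variables. Put $M=1+\|w\|$. Give weight $-M$ to the variables fixed at 1 and weight $M$ to those fixed at 0. If $X$ meets $\Omega(u,J)$, the minimisers over $X$ are then exactly those of Step 3. Otherwise we record some other member of $X$, which does no harm.

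If also $c_i\ge e$ for all $i$, then $w\ge0$, and we can use weight $0$ in place of $-M$. Indeed, suppose that $\Omega(u,J)$ contains an optimal $x^*$, and let $x$ minimise the new weights over $X$. The coordinatewise maximum $x\vee u$ lies in $\Omega(u,J)$, and $w\cdot(x\vee u)\le w\cdot x^*$. Hence $c(x)\le c(x\vee u)\le c(x^*)$.

Finally, suppose that $S$, $+$ and $\le$ are given by Boolean combinations of linear inequalities with rational coefficients. Take $\mathcal M=(\mathbb R,+,<,1)$. The sets in the Proposition need no new parameters (see (A5)), so all the functions and predicates used are piecewise affine over $\mathbb Q$. For rational input, each evaluation adds only $O(1)$ bits to a common denominator and to the numerators. We have proved

**Theorem 2.** *Let $S$ be fixed and satisfy (1). There is a constant $K$ for which the following hold.*

(i) *The algebraic problem on $X$ is solved by $O(m^K)$ sum problems on $X$ with added bounds on the variables, together with a number of steps polynomial in $m$ and $\log U$.*

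(ii) *From $c_1,\dots,c_m$ alone one can compute, in polynomially many steps, $O(m^K)$ integer weight vectors such that, for every non-empty $X\subseteq\{0,1\}^m$, all minimisers on $X$ of one of these vectors minimise $c$. If all $c_i\ge e$, the weights can be taken non-negative.*

(iii) *If $S$ is piecewise linear with rational coefficients and the costs are rational, these reductions take polynomial time on a Turing machine.*

**Corollary.** *Over any fixed $S$ satisfying (1), the assignment, integer transportation, capacitated integer minimum cost flow, perfect matching and matroid intersection problems are solvable in polynomially many steps (and independence tests, in the last case). So is the minimum cut problem with costs at least $e$.*

For the assignment problem (1c) is unnecessary. If $S$ has no identity, order $[1,\infty)\times S$ lexicographically, add coordinatewise, adjoin an identity as least element, and replace each cost $c$ by $(1,c)$.

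## 5. The remaining hypotheses

Partition the rows of a matrix into groups of size at least two, one for each variable $\xi_j\in\{1,-1\}$. Give each group an equal number of columns of its own. In the resulting square block, put the entries wanted for $\xi_j=1$ on the diagonal and those for $\xi_j=-1$ on a cyclic shift of the diagonal by one place. Make all other entries very large. The permutations which avoid the large entries then correspond to the choices of $\xi$.

This gives NP-hard semialgebraic assignment problems when any one of the following axioms is removed. Entries are combined from left to right in row order, $p_1,p_2,\dots$ is an instance of PARTITION, and $\sigma=\sum\xi_jp_j$.

*Totality.* Use $\mathbb R^2$ with the product order. The two rows for $\xi_j$ contribute $(\xi_jp_j,-\xi_jp_j)$ and $(0,0)$. The value is at most $(0,0)$ exactly when $\sigma=0$.

*Monotonicity.* Order $(\mathbb R,+)$ by absolute value, breaking ties by sign. Let the two rows for $\xi_j$ contribute $\xi_jp_j$ and $0$.

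*Associativity.* Combine reals by $\max(a+b,0)$. Use first the entries $p_j+\xi_jp_j$, then the constant $-\sum p_j$, and then the entries $(p_j-\xi_jp_j)/2$. The value is $(\sum p_j+|\sigma|)/2$.

*Commutativity.* Use the Heisenberg group, in which
$$(a,b,c)+(a',b',c')=(a+a',\,b+b',\,c+c'+ab').$$
The lexicographic order is invariant on both sides. For each edge $ij$ of a graph use four consecutive entries $(\xi_i,0,0)$, $(0,\xi_j,0)$, $(-\xi_i,0,0)$, $(0,-\xi_j,0)$. The value is $(0,0,\sum\xi_i\xi_j)$, so an optimal permutation gives a maximum cut.

We finally show that Theorem 2(ii) fails without (1e). The idea of altering a threshold function on its boundary hyperplane is familiar from the theory of simple games [17].

Take coordinates $(i,j,\alpha,\beta)$ with $1\le i<j\le k$ and $\alpha,\beta\in\{0,1\}$, so that $m=2k(k-1)$. For $\xi\in\{0,1\}^k$ let $x(\xi)$ be the incidence vector of the coordinates $(i,j,\xi_i,\xi_j)$. These vectors are the solutions in $\mathbb N^m$ of a linear system $\Lambda x=b$. Its first equation is $\sum x_i=\binom k2$, and the others say that each pair is used once and that pairs sharing an index give it the same value. Note that $x(\xi)+x(\eta)$ determines $\{\xi,\eta\}$.

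For $\Pi\subseteq\{0,1\}^k$ put
$$T=\{x\in\mathbb N^m:\Lambda x<_{\rm lex}b\}\cup\{x(\xi):\xi\in\Pi\}.$$
A sum of two members of $T$ never equals a sum of two non-members, since all four vectors would have to solve $\Lambda x=b$. Define $x\preceq x'$ to mean that $x'+z\in T$ implies $x+z\in T$ for all $z\in\mathbb N^m$. By the preceding remark this preorder is total. Its quotient is a finite monoid $S_k$ satisfying (1a)–(1d), with the identity as least element. Take the classes of the unit vectors as costs.

For $\xi\in\Pi$, the vector $x(\xi)$ is the unique optimum in $X_\xi=\{x(\xi)\}\cup\{x(\eta):\eta\notin\Pi\}$. Half-spaces cut out only $2^{O(k^3)}$ sets of the vectors $x(\xi)$. A random choice therefore gives a set $\Pi$ with $|\Pi|\ge2^{k-1}$ in which every such set has $O(k^3)$ members. A single weight vector then serves only $O(k^3)$ of the families $X_\xi$, so $2^{\Omega(\sqrt m)}$ vectors are needed.

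To obtain one monoid, identify the identities of the $S_k$, order their other elements first by $k$, and let those of a later $S_k$ absorb those of an earlier one.

## Appendix

We prove the Proposition. Until the last paragraph we work in an arbitrary elementary extension of $\mathcal M$, with universe $M$, and $S$ denotes the monoid defined there by the same formulas. Sets are *uniformly definable* if one formula defines them all, with different parameters. We use the following facts. The first three are in [8] and the last is the theorem of [16].

(F1) Every definable set is a finite union of cells and has a dimension, which is positive exactly when the set is infinite. Dimension is definable in families, is not increased by definable maps, and takes the maximum on finite unions. If all fibres of a definable surjection $X\to Y$ have dimension at least (at most) $j$, then $\dim X$ is at least (at most) $\dim Y+j$.

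(F2) The finite members of a uniformly definable family have bounded size.

(F3) Definable equivalence relations have definable sets of representatives, uniformly in parameters.

(F4) Every definable total order embeds definably in some $M^N$ with the lexicographic order.

Fix $y\in S$, and recall that $B_r=\{a:a\mid ry\}$.

**(A1)** *For each $r$ there is $k$ such that, for $u,v\in B_r$, if $u+ly=v+ly$ for some $l\in\mathbb N$, then $u+ky=v+ky$.*

The number $\dim(B_i+ly)$ is non-increasing in $l$. Its limit is non-decreasing in $i$ and bounded, so it attains a maximum $d$, say at $i=p$. The fibres of the maps $x\mapsto x+l'y$ on the sets $B_i+ly$ are uniformly definable. Let $C\ge1$ be the bound which (F2) gives for them.

Put $s=p+Cr$, choose $k_0$ with $\dim(B_s+k_0y)=d$, and let $k=k_0+s$. Suppose that $u+ky<v+ky$ but $u+ly=v+ly$. For $b\in B_p$ consider
$$x_i=b+iv+(C-i)u+k_0y\in B_s+k_0y\qquad(0\le i\le C).$$
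Consecutive terms have the form $u+a+k_0y$ and $v+a+k_0y$ with $a\mid sy$. They are distinct, since otherwise $u+ky=v+ky$. Thus $x_0<\dots<x_C$.

All the $x_i$ have the same image $b+Cu+(k_0+l)y$ under addition of $ly$, so the fibre over this point is infinite. As $b$ varies these points form a set of dimension at least $d$, because a further translation maps it onto $B_p+(Cr+k_0+l)y$. Hence $\dim(B_s+k_0y)\ge d+1$, a contradiction.

We call a totally ordered abelian group $G$ *tame* if it is a union of symmetric sets $G_1\subseteq G_2\subseteq\cdots$ containing 0, with $G_r+G_s\subseteq G_{r+s}$, and there are surjections $\pi_r:X_r\to G_r$ such that the sets $X_r$ and the relations
$$\pi_r(a)+\pi_s(b)=\pi_t(c),\qquad \pi_r(a)\le\pi_s(b)$$
are uniformly definable as $r,s,t$ vary.

A subset of $G$ is called definable if it lies in some $G_r$ and its inverse image is definable. By (F3) the facts above apply to such sets. A fixed formula about $G$ whose variables are restricted to sets $G_r$ defines a uniformly definable family. We put $\dim G=\max_r\dim G_r$.

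**(A2)** *The group of differences $G(y)$ of the monoid $\bigcup_rB_r$ is tame.*

Write $[a]$ for the image of $a$. Then $[a]=[b]$ exactly when $a+ly=b+ly$ for some $l$. The rule that $[a]\le[b]$ if $a+ly\le b+ly$ for some $l$ extends to a total order on the group. Take $X_r=B_{2r}$ and $\pi_r(a)=[a]-r[y]$. The image is symmetric, since $a+a'=2ry$ gives $\pi_r(a')=-\pi_r(a)$. By (A1), the two relations are equivalent, for a $k$ depending on $r,s,t$, to
$$a+b+(t+k)y=c+(r+s+k)y,\qquad a+(s+k)y\le b+(r+k)y.$$
These are fixed formulas whose parameters are multiples of $y$.

**(A3)** *A non-zero tame group $G$ has a convex subgroup $H$ such that $G/H$ is tame of smaller dimension, every element of $H$ has a half, and each $H\cap G_r$ lies in a definable symmetric convex subset of $H$.*

Choose $p$ with $\dim G_p=\dim G$, and for $h>0$ let $\delta(h)=\dim([0,h]\cap G_{2p})$.

We first observe that a definable subset $Z$ of an interval of length $h$ has $\dim Z\le\delta(h)$. The image of the addition map on $G_p\times Z$ has dimension at most $\dim G_p$, so some fibre has dimension at least $\dim Z$. This fibre projects injectively to $G_p$. Subtracting one element of the projection carries it into $[-h,h]\cap G_{2p}$, which has dimension $\delta(h)$.

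It follows that $\delta(h+h')=\max(\delta(h),\delta(h'))$. Let $j$ be the least value of $\delta$. Then
$$H=\{0\}\cup\{\pm h:h>0,\ \delta(h)=j\}$$
is a non-zero convex subgroup, and the sets $H\cap G_r$ are uniformly definable.

We next show that every definable $Y\subseteq H\cap G_r$ is a finite union of convex subsets of $G$. Embed $Y$ by (F4) and decompose the image into cells. Let $Z\subseteq Y$ correspond to a cell of positive dimension. The first non-constant coordinate of the cell ranges over an open interval $I$. The fibres $Z_\tau$, $\tau\in I$, have dimension $\dim Z-1$, and $Z_\tau<Z_{\tau'}$ for $\tau<\tau'$. The union of the fibres between two given ones has dimension $\dim Z$ and lies in an interval of $H$. Hence $\dim Z\le j$. In particular every definable subset of $H$ has dimension at most $j$.

Let
$$J_\tau=\{g\in G:Z_{\tau'}<g<Z_{\tau''}\text{ whenever }\tau'<\tau<\tau''\text{ in }I\}.$$
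These are disjoint convex subsets of $H$, and $Z_\tau\subseteq J_\tau$. If $J_\tau$ is not a single point, it contains a non-trivial interval with an end point in $Z_\tau$, so $\dim(J_\tau\cap G_{r+2p})\ge j$. This last condition is definable. It holds for only finitely many $\tau$, since otherwise $H\cap G_{r+2p}$ would have dimension greater than $j$.

Thus all $Z_\tau$ are points, and $J_\tau=Z_\tau$ with finitely many exceptions. Suppose that $[\tau_0,\tau_1]\subseteq I$ contains no exception and $Z_{\tau_0}\le g\le Z_{\tau_1}$. Then $g\in J_\tau=Z_\tau$, where $\tau$ is the supremum of the definable set $\{\tau'\in[\tau_0,\tau_1]:Z_{\tau'}\le g\}$. So $Z$, and hence $Y$, is a finite union of convex sets.

Apply this to $Y_r=\{2g:g\in H\cap G_r\}$. Call two points of $Y_r$ *$s$-equivalent* if all points of $G_s$ between them lie in $Y_r$. These relations are uniformly definable and each has finitely many classes. By (F2) and (F3) the number of classes is at most a constant $C$ independent of $r$ and $s$. Since any finite set of separating points lies in some $G_s$, each $Y_r$ has at most $C$ convex components.

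Let $0<h\in H\cap G_r$. The $C+1$ points $0,2h,\dots,2Ch$ lie in $Y_{Cr}$, so $[2ih,2(i+1)h]\subseteq Y_{Cr}$ for some $i<C$. Subtracting $2ih$ shows that every element of $[0,2h]$ has a half in $G_{2Cr}$. Therefore $h$ has a half, and $[0,h]\subseteq G_{2Cr}$. The convex hull of $H\cap G_r$ thus lies in $G_{2Cr}$ and is definable.

Finally, the images of the $G_r$ make $G/H$ tame, because the sets $H\cap G_r$ are uniformly definable. For $0<h\in H$ the interval $[0,h]$ is definable and infinite. The map from $G_r+[0,h]$ onto the image of $G_r$ has infinite fibres, so $\dim G/H<\dim G$.

Relations between finite coverings, divisibility and convex hulls in locally definable groups were studied by Eleftheriou and Peterzil [9] and by Berarducci, Edmundo and Mamino [2]. Lemma 2 and the next statement are in the same spirit. Here the order permits a direct induction.

**(A4)** *Let $G$ be tame and $r\ge1$. Then*

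(i) *there are a symmetric definable $A\supseteq G_r$ and a finite symmetric $F$ with $A+A\subseteq A+F$;*

(ii) *there is a definable $A'\supseteq G_r$ such that every element of $A'+G_r$ has a half in $A'$.*

This is trivial for $G=0$. Otherwise take $H$ from (A3) and use induction on the dimension. In each part, let $A_0$ be the inverse image in $G_s$ of the set obtained for $G/H$, where $s\ge r$ is large enough for $A_0$ to map onto that set.

For (i), let $F_0$ be a finite symmetric set of lifts of the finite set obtained for $G/H$. By (A3) there is a definable symmetric convex $D\subseteq H$ with $A_0+A_0\subseteq A_0+F_0+D$. If $D$ is a subgroup, put $F_1=\{0\}$. Otherwise choose $0<d\in D$ with $2d\notin D$ and put $F_1=\{0,\pm2d,\pm4d,\pm6d\}$. In both cases $D+D+D\subseteq D+F_1$. Take $A=A_0+D$ and $F=F_0+F_1$.

For (ii), choose a definable symmetric convex $D\subseteq H$ containing $H\cap G_{4s}$, and put $A'=A_0+D$. Given $a\in A_0$ and $x\in G_r$, we can write $a+x=2a'+d'$ with $a'\in A_0$ and $d'\in D$. For $d\in D$, the element $(d+d')/2$ exists and lies in $D$ by convexity. Thus $a+d+x$ has the half $a'+(d+d')/2\in A'$.

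**(A5)** *Finitely many types suffice.*

Apply (A4)(i) to $G(y)$ and $G_1$, and let $q=|F|$. Choose $r$ with $A\cup F\subseteq G_r$. Apply (A4)(ii) for this $r$ and choose $s\ge r$ with $A'\subseteq G_s$. Put $R=100(q+1)^2s$, and take $k$ from (A1) for $B_{4R}$. The map
$$\theta([a]-R[y])=a+ky\qquad(a\in B_{2R})$$
is an order isomorphism from $G_R$ onto $L_R$. It takes $G_i$ onto $L_i$ and $0$ to $o$. Moreover, for $g,g',g''\in G_R$,
$$g+g'=g''\iff\theta(g)+\theta(g')=\theta(g'')+o.$$
Hence (3a)–(3c) hold with the definable sets $\theta(A)$, $\theta(F)$ and $\theta(A')$.

Now fix a type and two formulas. The assertion that $y$ has this type, with $A$ and $A'$ defined by these formulas for some values of their parameters, is a first-order formula in $y$. Its only parameters are those defining $S$. We have shown that every $y\in S$, in every elementary extension of $\mathcal M$, satisfies one of these formulas. By the compactness theorem finitely many of them cover $S$. This proves the Proposition. ∎
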